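\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{tikz}
\usepackage{quantikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\providecommand{\ket}[1]{\lvert #1\rangle}
\providecommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Wi}{\mathbf W^{\circ}}
\newcommand{\T}{\mathcal T}
\newcommand{\qe}{\mathsf e}
\newcommand{\qf}{\mathsf f}
\newcommand{\qt}{\mathsf t}
\newcommand{\qM}{\mathsf M}

\title{Quantum Wavelet Transforms in Linear Size and Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must a quantum wavelet transform of a record of length $2^J$ send a carry through the position register once for each of its $L$ levels? Existing circuits for filters longer than the Haar filter do, and any circuit that completes one level before starting the next needs $\Omega(LJ)$ gates. We show that all levels together cost only a constant multiple of the first. For every fixed compactly supported orthonormal filter and every $L\le J$, we construct an exact circuit with $O(J)$ one- and two-qubit gates and depth $O(\log J)$, and a second exact circuit with $O(J)$ gates and five ancillas. Linear size and logarithmic depth are both optimal. The output is in Mallat order up to bit reversal within each level; strict Mallat order takes $O(J\log J)$ gates at the same order of depth. The construction covers the wavelet basis by two dyadic grids, one a circular shift of the other by a third of the record, and treats each grid in a single pass that can be parallelized exactly. Apart from loading the record, the level tests and Grover iterates used to estimate the Hurst exponent therefore have linear size and logarithmic depth, with unchanged outcome distributions.
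\end{abstract}

\section{Introduction}\label{sec:intro}

How do the size and the depth of a quantum wavelet transform depend on the number of levels? A filter with more than two taps couples sample $2^i-1$ to sample $2^i$ for every $i$, so even one level involves a carry across the whole position register. The question is whether this price has to be paid again at every level.

It arises in the Hurst exponent estimator of \citet{Vidakovic2026}, which mirrors and shifts an amplitude-encoded path on $J$ qubits, applies a periodic transform with $L$ levels, and reads the energy shares of the levels. The transform is compiled from the paraunitary lattice of the filter, with a controlled decrement for every delay. It accounts for $3396$ of the $5037$ CNOT gates of a query in that paper's db2 example, loading excluded, and its CNOT depth equals its CNOT count. Amplitude estimation, the most accurate of the readouts compared there, repeats it hundreds of times in sequence.

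Earlier constructions leave the question open. The circuits of \citet{Hoyer1997}, \citet{FijanyWilliams1998} and \citet{Vidakovic2025,Vidakovic2026} follow the pyramid algorithm one level at a time. So does that of \citet{BagherimehrabAspuruGuzik2024}, whose count of $O(LJ+Lp^{3/2})$ gates for a filter of length $2p$ is the best we know. It is quadratic in $J$ for a full decomposition. Circuits for wavelets with compact frequency support are also at least quadratic \citep{NiYing2024,PodzorovaLiu2025}. Parallel arithmetic lowers the depth of a level to $O(\log J)$, which still leaves $O(L\log J)$ in total. Wavelet matrices have small tensor-train ranks \citep{HaubenwallnerHeller2026}, but the general compilation of matrix-product unitaries by \citet{StyliarisTrivediCirac2025} gives polynomial depth.

We prove that $O(J)$ gates and depth $O(\log J)$ suffice simultaneously, with no approximation, for every fixed filter and any number of levels (Theorem~\ref{thm:main}). Both orders are already necessary for reading the finest level, and no level-by-level circuit can improve on $LJ$ gates by more than a constant factor (Proposition~\ref{prop:lower}).

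Section~\ref{sec:circuits} therefore sorts the basis vectors by position instead of by level. A wavelet supported inside a dyadic cell of comparable length can be separated from all coarser wavelets within that cell, and no long carry is needed. All such wavelets, at all levels, are extracted by one \emph{sweep} of a short window along the register. Every other wavelet lies inside a cell of the grid shifted by a third of the record. The whole transform is a product of five sweeps or their inverses, two additions of a constant, and NOT gates (Figure~\ref{fig:circuit}). A sweep is sequential as written. However, its running branch depends on any stretch of the register only through a subspace of bounded dimension, and Section~\ref{sec:cost} uses this to halve its length in constant depth.

Several ingredients are borrowed. The pair of grids is the one-third trick of harmonic analysis \citep{Okikiolu1992,Mei2003}. Restrictions of scaling functions to an interval were studied by \citet{Meyer1991}, and nested local spaces underlie the bases of \citet{Alpert1993}. The halving step combines the blocking of matrix product states \citep{Malz2024} with the recursion of a parallel prefix circuit \citep{LadnerFischer1980}. The closest parallelization result is that of \citet{BeneWatts2025}, who reduce staircases of controlled one-qubit gates to logarithmic depth. They list cascades of general multi-qubit gates among the cases their method does not immediately cover. The gates of a sweep are of this general kind, and our argument relies on a stopping rule instead.

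\section{Setting}\label{sec:setting}

This section introduces the basis, the two orderings of the coefficients and the measure of cost.

\paragraph{Wavelet basis.}
Let $N=2^J$, $J\ge2$ and $1\le L\le J$. Data qubit $i$ holds bit $i$ of the sample index, and $S\ket t=\ket{t+1\bmod N}$. The real filter $h_0,\dots,h_{2p-1}$ satisfies $\sum_th_th_{t+2k}=\delta_{k0}$, and $g_t=(-1)^th_{2p-1-t}$. Level $j$ has \emph{offset} $\ell=J-j$, so the finest level has offset $1$. Put $\phi_{0,k}=\ket k$ and, for $k$ modulo $2^{J-\ell}$,
\begin{equation}\label{eq:refine}
\phi_{\ell,k}=\sum_th_t\,\phi_{\ell-1,2k+t},\qquad \psi_{\ell,k}=\sum_tg_t\,\phi_{\ell-1,2k+t}.
\end{equation}
These are orthonormal bases of the two summands in the orthogonal decomposition $V_{J-\ell+1}=V_{J-\ell}\oplus W_{J-\ell}$. By induction, $S^{2^\ell}$ raises $k$ by one in both families, and both vectors vanish outside the arc
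$$
I_{\ell,k}=\big[\,2^\ell k,\ 2^\ell(k+2p-1)\,\big)\pmod N .
$$
No vanishing moments or regularity are assumed.

\paragraph{Ordering of the coefficients.}
The transform $\mathbf W$ in Mallat order sends $\psi_{\ell,k}$ to $\ket{2^{J-\ell}+k}$ and $\phi_{L,k}$ to $\ket k$. With $P_j$ the projector onto the indices $[2^j,2^{j+1})$, the level share of a unit vector $y$ is $p_j(y)=\|P_j\mathbf Wy\|^2$. The transform $\Wi$ in \emph{in-place order} is defined by
$$
\Wi\psi_{\ell,k}=\ket{2^\ell k+2^{\ell-1}},\qquad \Wi\phi_{L,k}=\ket{2^Lk}.
$$
We write $\chi_x$ for the basis vector with $\Wi\chi_x=\ket x$. Its offset $\ell(x)$ is the smaller of $L$ and one plus the number of trailing zeros of $x$, and its position is $k(x)=\lfloor x/2^{\ell(x)}\rfloor$. Reading the output wires of $\Wi$ backwards gives Mallat order with the bits of $k$ reversed inside each level.

\paragraph{Circuit model.}
Circuits consist of arbitrary one- and two-qubit gates, with unrestricted connectivity and no measurements. A circuit implements $U$ if it maps $\xi\otimes\ket{0\cdots0}$ exactly to $U\xi\otimes\ket{0\cdots0}$ for every $\xi$. Implied constants are absolute unless the filter is said to be fixed.

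\paragraph{Standard components.}
We use three groups of known results.

(C1) Any unitary on $m$ qubits takes $O(4^m)$ gates without ancillas. Any state on $m$ qubits, and hence the reflection about it, takes $O(2^m)$ gates \citep{Shende2006}.

(C2) A NOT gate with $m$ controls takes $O(m)$ gates and one ancilla \citep{Barenco1995}. Addition of a classical constant modulo $2^m$ takes $O(m)$ gates and three ancillas \citep{Gidney2025}.

(C3) Suppose that a permutation of $m$-bit strings and its inverse have Boolean circuits of fan-in two, size $\sigma\ge m$ and depth $\delta$. Then the permutation can be implemented with $O(\sigma)$ gates and ancillas in depth $O(\delta+\log m)$ \citep{Bennett1973,Hoover1984}. Addition, and the conjunctions of all prefixes of a string, have $\sigma=O(m)$ and $\delta=O(\log m)$ \citep{LadnerFischer1980}.

\section{Circuits}\label{sec:circuits}

Set $c=\lceil\log_2p\rceil+3$, so that $8p\le2^c<16p$. Throughout this section $L\le J-c$; the last $c$ levels are added in the proof of Theorem~\ref{thm:main}. Two auxiliary qubits accompany the data, an overflow qubit $\qe$ and a flag $\qf$.

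\begin{figure}[t]
\centering
\begin{quantikz}[row sep={0.8cm,between origins},column sep=0.35cm]
\lstick{$\qf\ \ket0$} & & \gate[3]{\mathcal C} & \ctrl{1} & & \ctrl{1} & & \gate[3]{\mathcal C} & \rstick{$\ket0$}\\
\lstick{$\qe\ \ket0$} & \gate[2]{\T_0} & & \gate[2]{\T_0^\dagger} & & \gate[2]{\T_s} & & & \rstick{$\ket0$}\\
\lstick{data $\ket y$} & & & & \gate{\Pi_s} & & \gate{\Pi_s^\dagger} & & \rstick{$\Wi\ket y$}
\end{quantikz}
\caption{The complete transform, with $s=\lfloor N/3\rfloor$. The sweeps $\T_0$ and $\T_s$ extract the basis vectors interior to the two grids, and the sweep $\mathcal C$ sets and later clears the flag. Long carries occur only in $\Pi_s$ and $\Pi_s^\dagger$.}
\label{fig:circuit}
\end{figure}

\subsection{Two Dyadic Grids}\label{sec:grids}

For $0\le s<N$, a \emph{cell of order $m$} of grid $s$ is a maximal set of indices $t$ on which $\lfloor((t+s)\bmod N)/2^m\rfloor$ is constant. An index $x$ with offset $\ell$ and position $k$ is \emph{$s$-interior} if
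\begin{equation}\label{eq:interior}
\big(k+\lfloor s/2^\ell\rfloor\big)\bmod 2^c\ \le\ 2^c-2p .
\end{equation}

\begin{proposition}[Two grids suffice]\label{prop:grids}
If $x$ is $s$-interior, then $\chi_x$ is supported in the cell of order $\ell(x)+c$ of grid $s$ that contains $x$. Every index is $0$-interior or $\lfloor N/3\rfloor$-interior.
\end{proposition}

\begin{proof}
The arc $I_{\ell,k}$ contains both $x$ and the support of $\chi_x$. With $k'=k+\lfloor s/2^\ell\rfloor$,
\begin{equation}\label{eq:arc}
I_{\ell,k}+s\subset\big[\,2^\ell k',\ 2^\ell(k'+2p)\,\big)\pmod N .
\end{equation}
By \eqref{eq:interior}, this interval lies between consecutive multiples of $2^{\ell+c}$, which proves the first claim.

The $J$ binary digits of $s=\lfloor N/3\rfloor$ alternate. Since $\ell+c\le J$, the $c$-bit number $d=\lfloor s/2^\ell\rfloor\bmod2^c$ begins with $01$ or $10$. Hence $2p\le2^{c-2}\le d<3\cdot2^{c-2}\le2^c-2p$. If $x$ is not $0$-interior, then $r=k\bmod2^c$ exceeds $2^c-2p$. It follows that $0<r+d-2^c<d\le2^c-2p$, which gives \eqref{eq:interior}.
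\end{proof}

\subsection{A Sweep for an Arbitrary Filter}\label{sec:sweep}

A \emph{sweep} applies unitaries $G_1,\dots,G_L$ in this order. The gate $G_\ell$ acts on $\qe$, $\qf$ and the data qubits $\ell-1,\dots,\ell+c-1$, and it has open controls on the data qubits $0,\dots,\ell-2$. Step $\ell$ thus takes in the fresh qubit $\ell+c-1$ and leaves behind qubit $\ell-1$. The sweep stops as soon as it leaves behind a $1$.

To move between grids we use the permutation
$$
\Pi_s\ket t=\ket{\pi_s(t)},\qquad \pi_s(t)=\big((t+s)\bmod N\big)\oplus s,
$$
where $\oplus$ is bitwise addition. It maps the cells of grid $s$ onto those of grid $0$. For each $m\le J$ it induces a permutation of the residues modulo $2^m$ that fixes $0$, so it preserves the number of trailing zeros. Note that $\Pi_0=I$.

\begin{proposition}[One sweep per grid]\label{prop:sweep}
For every $s$ there is a sweep $\T_s$, acting trivially on $\qf$, such that
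$$
\Pi_s^\dagger\,\T_s\,\Pi_s\,\big(\chi_x\otimes\ket0_\qe\big)=\ket x\otimes\ket0_\qe\qquad\text{for every $s$-interior }x .
$$
\end{proposition}

\begin{proof}
\emph{Restricted scaling spaces.} Fix $0\le\ell\le L$. Write each $u\in\mathbb C^N$ as $\sum_q\ket q\otimes u^{(q)}$, with segments $u^{(q)}$ of length $2^{\ell+c}$. A segment of $\Pi_sv$ is the restriction of $v$ to a cell of grid $s$, with its entries rearranged in a way that is the same for all cells. These cells are translates of one another by multiples of $2^{\ell+c}$, and such translations preserve $V_{J-\ell}$. Therefore the space
$$
F_\ell=\big\{(\Pi_sv)^{(q)}:\ v\in V_{J-\ell}\big\}
$$
does not depend on $q$. By \eqref{eq:arc}, $\phi_{\ell,k}$ vanishes on the cell that starts at $-s$ unless $k'$ is congruent modulo $2^{J-\ell}$ to one of $-2p+1,\dots,2^c-1$. Hence
$$
\dim F_\ell\le2^c+2p-1\le2^{c+1},\qquad F_0=\mathbb C^{2^c}.
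$$
For $\ell\ge1$ and $v\in V_{J-\ell+1}$, both halves of the segment $(\Pi_sv)^{(q)}$ belong to $F_{\ell-1}$. That is, the segment lies in $\mathbb C^2\otimes F_{\ell-1}$, where the first factor is data qubit $\ell+c-1$. In particular, $F_\ell\subset\mathbb C^2\otimes F_{\ell-1}$.

\emph{Interior vectors.} Let $x$ be $s$-interior with offset $\ell$. Since $\pi_s$ preserves trailing zeros,
$$
\ket{\pi_s(x)}=\ket q\ket r\ket\beta\ket{0^{\ell-1}},\qquad0\le r<2^c,
$$
where $\beta=1$ for a wavelet, and $\beta=0$ and $\ell=L$ for a scaling vector. Proposition~\ref{prop:grids} gives
$$
\Pi_s\chi_x=\ket q\otimes w_{\ell,r,\beta}
$$
for a unit vector $w_{\ell,r,\beta}$. The notation is justified because $(r,\beta)$ determines $x$ modulo $2^{\ell+c}$. Adding a multiple of $2^{\ell+c}$ to $x$ preserves \eqref{eq:interior} and translates $\chi_x$ to another cell, so it changes only $q$.

Taking a common $q$ shows that the vectors $w_{\ell,r,\beta}$ with a given $\ell$ are orthonormal. They lie in $\mathbb C^2\otimes F_{\ell-1}$ because $\chi_x\in V_{J-\ell+1}$, and $w_{L,r,0}\in F_L$. For a wavelet and any $v\in V_{J-\ell}$,
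$$
\big\langle w_{\ell,r,1},(\Pi_sv)^{(q)}\big\rangle=\langle\Pi_s\chi_x,\Pi_sv\rangle=\langle\chi_x,v\rangle=0 .
$$
Thus $w_{\ell,r,1}\perp F_\ell$. An interior wavelet is orthogonal even to the truncated scaling vectors of its cell.

\emph{Gates.} Call the overflow qubit together with the data qubits $\ell,\dots,\ell+c-1$ the memory after step $\ell$. Its state space is $\mathcal M=\mathbb C^{2^{c+1}}$, with $\qe$ as the leading bit. Choose isometries $E_\ell:F_\ell\to\mathcal M$ subject only to $E_0\ket r=\ket r$ and $E_Lw_{L,r,0}=\ket r$.

Regard $G_\ell$ as a map from $\mathbb C^2\otimes\mathcal M$, the fresh qubit and the old memory, to $\mathcal M\otimes\mathbb C^2$, the new memory and qubit $\ell-1$. Prescribe
\begin{equation}\label{eq:gate}
G_\ell(I\otimes E_{\ell-1})u=E_\ell u\otimes\ket0\quad(u\in F_\ell),\qquad
G_\ell(I\otimes E_{\ell-1})w_{\ell,r,1}=\ket r\otimes\ket1 .
\end{equation}
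By the orthogonality just proved, \eqref{eq:gate} preserves inner products, so it extends to a unitary.

By induction on $m$, using $F_m\subset\mathbb C^2\otimes F_{m-1}$, the first $m$ steps map $\ket q\otimes u$, with $u\in F_m$ and $\qe=0$, to $\ket q\otimes E_mu\otimes\ket{0^m}$. For an interior scaling vector, the case $m=L$ yields $\ket q\ket r\ket{0^L}$. For an interior wavelet, the first $\ell-1$ steps yield $\ket q\otimes(I\otimes E_{\ell-1})w_{\ell,r,1}\otimes\ket{0^{\ell-1}}$. Step $\ell$ turns this into $\ket q\ket r\ket1\ket{0^{\ell-1}}$, and all later steps are switched off. In both cases the data register holds $\pi_s(x)$, and $\qe=0$ because $r<2^c$.
\end{proof}

The gates can be found without forming any long vector. By \eqref{eq:refine}, the memory coordinates of the restricted scaling vectors at offset $\ell-1$ determine the input vectors in \eqref{eq:gate}. Each step then requires one orthonormalization of $O(p)$ vectors of length $O(p)$.

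\subsection{Merging the Grids}\label{sec:merge}

Proposition~\ref{prop:sweep} does not specify what happens to a basis vector that is not interior. Unitarity is enough to recognize such vectors and send them to the other grid.

Let $\mathcal C$ flip $\qf$ on all computational basis states except those with $\qe=0$ and a $0$-interior data index. This operation is a sweep. Its step $\ell$ acts only if data qubit $\ell-1$ is $1$ or $\ell=L$. In that case it flips $\qf$ if $\qe=1$ or the number on the data qubits $\ell,\dots,\ell+c-1$ exceeds $2^c-2p$. A sweep that acts trivially on $\qf$ also remains a sweep when it is controlled on $\qf$.

\begin{proposition}[Five sweeps]\label{prop:merge}
Let $s=\lfloor N/3\rfloor$. The circuit of Figure~\ref{fig:circuit}, which applies $\T_0$, $\mathcal C$, controlled $\T_0^\dagger$, $\Pi_s$, controlled $\T_s$, $\Pi_s^\dagger$ and $\mathcal C$ in this order, implements $\Wi$.
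\end{proposition}

\begin{proof}
It suffices to follow each $\chi_x$. If $x$ is $0$-interior, $\T_0$ produces $\ket x\ket0_\qe$. The flag stays $0$, the two permutations cancel, and nothing else acts.

Suppose that $x$ is not $0$-interior. For every $0$-interior $x'$, the vector $\T_0(\chi_x\otimes\ket0_\qe)$ is orthogonal to $\T_0(\chi_{x'}\otimes\ket0_\qe)=\ket{x'}\ket0_\qe$. So $\mathcal C$ sets the flag to $1$ with certainty and leaves this vector unchanged. The controlled $\T_0^\dagger$ restores $\chi_x\otimes\ket0_\qe$. By Proposition~\ref{prop:grids}, $x$ is $s$-interior, and the next three operations produce $\ket x\ket0_\qe$. Since $x$ is not $0$-interior, the last $\mathcal C$ clears the flag.
\end{proof}

\section{Size and Depth}\label{sec:cost}

This section compiles Figure~\ref{fig:circuit} into elementary gates and shows that the resulting orders cannot be improved.

\subsection{Upper Bounds}

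\begin{theorem}[Linear size and logarithmic depth]\label{thm:main}
Let the orthonormal filter have length $2p$, and let $1\le L\le J$.

\emph{(a) Constant workspace.} $\Wi$ can be implemented with $O(J+p^2L)$ gates and five ancillas.

\emph{(b) Logarithmic depth.} $\Wi$ can be implemented with $O(J+p^6L)$ gates and $O(J+L\log2p)$ ancillas in depth $O(\log J+p^6\log2L)$.

\emph{(c) Mallat order.} $\mathbf W$ is obtained from $\Wi$ with $O(J\log2L)$ further gates and ancillas and further depth $O(\log J)$.
\end{theorem}

\begin{proof}
Suppose first that $L\le J-c$. By Proposition~\ref{prop:merge}, we need five sweeps or inverse sweeps and the permutations $\Pi_s^{\pm1}$. Each permutation consists of a constant addition and a layer of NOT gates. Part (a) follows from Lemma~\ref{lem:seq} below and (C2): the stages share three ancillas, to which $\qe$ and $\qf$ are added. Part (b) follows from Lemma~\ref{lem:par} below and (C3).

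If $L>J-c\ge1$, perform $J-c$ levels in this way. The approximation coefficients then occupy the indices whose lowest $J-c$ bits vanish. The remaining levels form one unitary on the top $c$ qubits, with open controls on the others. We compute the conjunction of these controls into an ancilla by (C2) or (C3), apply the controlled unitary with $O(p^2)$ gates by (C1), and erase the ancilla. If $J\le c$, then (C1) applies to the whole transform.

For (c), let $\ell=\ell(x)$ and let $\beta$ be bit $\ell-1$ of $x$. The Mallat index $i$ of $\chi_x$ satisfies
$$
i=\big\lfloor(2^J\beta+x)/2^\ell\big\rfloor,\qquad x=(2^\ell i\bmod N)+2^{\ell-1}\beta .
$$
Prefix conjunctions give $\ell$ in unary, from the trailing zeros of $x$ or the leading zeros of $i$. Then $O(\log2L)$ disjunctions give $\beta$ and the binary digits of $\ell$. A shift by $\ell$ takes $O(\log2L)$ stages of $O(J)$ Boolean gates, one stage for each digit. Both directions therefore have size $O(J\log2L)$ and depth $O(\log J)$, and (C3) applies.
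\end{proof}

It remains to compile a sweep. The first of the two lemmas uses qubits known to be zero on the active branch as workspace, a device studied by \citet{KhattarGidney2024}.

\begin{lemma}[Sweeps with two ancillas]\label{lem:seq}
Every sweep can be implemented with $O(p^2L)$ gates and two ancillas.
\end{lemma}

\begin{proof}
Step $1$ has no controls. Divide the others into groups $m<\ell\le\min(2m,L)$, with $m=1,2,4,\dots$. All steps of a group have open controls on the data qubits $0,\dots,m-1$, and none changes these qubits. Record in one ancilla whether they are all zero. By (C2) this takes $O(m)$ gates and the second ancilla.

Control every gate of the group on this record. On the active branch, the qubits $0,\dots,m-1$ are then $m$ clean work qubits. Store in them the conjunctions of the remaining open controls $m,\dots,\ell-2$. Each conjunction follows from the preceding one by a Toffoli gate after step $\ell-1$. Qubit $\ell-2$ is not changed after that step, so the conjunctions can be erased in reverse order at the end of the group. Then erase the record.

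Each $G_\ell$ now has at most two controls and costs $O(4^c)=O(p^2)$ gates by (C1). The values of $m$ sum to at most $2L$.
\end{proof}

\begin{lemma}[Sweeps in logarithmic depth]\label{lem:par}
Every sweep can be implemented with $O(p^6L)$ gates and $O(cL)$ ancillas in depth $O(p^6\log2L)$.
\end{lemma}

\begin{proof}
\emph{Chains.} Include $\qf$ in the memory, which then has $a=c+2$ qubits. Suppose that the memory is kept on $\qe$, $\qf$ and the data qubits $0,\dots,c-1$, and that each step writes the qubit it leaves behind onto the wire it has just read. The output amplitudes are those of the sweep, with the data label
$$
\ket q\ket r\ket\beta\ket{0^{\ell-1}}\quad\text{replaced by}\quad\ket q\ket\beta\ket{0^{\ell-1}}\ket r,
$$
where $\ell$ is the last step executed. This relabelling is a permutation of the lowest $L+c$ bits. In either direction $\ell$ is found by prefix conjunctions, and only $c+1$ bits have to be moved for each value of $\ell$. By (C3) it costs $O(cL)$ gates and depth $O(\log(cL))$.

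We may therefore consider a \emph{chain}. It has $L$ sites, a memory of $a$ qubits, and unitaries $G_\ell$ on site $\ell$ and the memory, each applied only if all earlier sites were left at zero. Let $Q_\ell$ project onto the zero state of site $\ell$, and put $A_\ell=Q_\ell G_\ell$, $D_\ell=(I-Q_\ell)G_\ell$ and $D_{L+1}=I$. The chain is the unitary
\begin{equation}\label{eq:chain}
\sum_{\tau=1}^{L+1}D_\tau A_{\tau-1}\cdots A_1 .
\end{equation}
We call the term with index $\tau$ \emph{branch} $\tau$. By adding idle ancillas, we may assume that every site has $b=2a+1$ qubits. By appending zero sites with $G_\ell=I$, we may assume that $L$ is a power of two.

\emph{Marked chains.} Let $\qM_1$ be the memory. Add registers $\qM_2,\dots,\qM_{L+1}$ of the same size and marks $\qt_1,\dots,\qt_L$, all initially zero. The \emph{marked chain} acts as \eqref{eq:chain}, except that branch $\tau$ ends with the memory moved to $\qM_\tau$ and with $\qt_\ell=1$ exactly for $\ell<\tau$.

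We show by induction that every marked chain with these register sizes takes $O(64^aL)$ gates, $O(aL)$ ancillas and depth $O(64^a\log2L)$. For $L=1$, apply $G_1$, set $\qt_1$ if the site is zero, and in that case swap $\qM_1$ with $\qM_2$. The gate $G_1$ acts on $3a+1$ qubits, so (C1) gives the bound.

\emph{Compressing a pair.} For the sites $2i-1$ and $2i$, let
$$
\Gamma_i=D_{2i-1}+D_{2i}A_{2i-1}+A_{2i}A_{2i-1},\qquad K_i=\bra{0^{2b}}\Gamma_i .
$$
Then $\Gamma_i$ is the two-site chain, $K_i^\dagger$ is an isometry from the memory into the pair and the memory, and
\begin{equation}\label{eq:pair}
A_{2i}A_{2i-1}=\ket{0^{2b}}K_i,\qquad\Gamma_i(I-K_i^\dagger K_i)=D_{2i-1}+D_{2i}A_{2i-1}.
\end{equation}
As $\mu$ and $\nu$ run through a basis of the memory, the vectors $(I\otimes\bra\mu)K_i^\dagger\ket\nu$ span a subspace $R_i$ of the pair. Its dimension is at most $4^a$, and the range of $K_i^\dagger$ lies in $R_i\otimes\mathbb C^{2^a}$.

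Divide the pair into a head of $2a$ qubits and a tail, and let $\iota$ adjoin one ancilla in the state $\ket0$. The head and this ancilla form a \emph{new site}, again of $b$ qubits. Let $U_i$ first rotate $R_i$ into the subspace with zero tail, and then flip the ancilla if the tail is nonzero. This unitary does not touch the memory. By construction,
\begin{equation}\label{eq:hatK}
U_i\,\iota\,K_i^\dagger=\ket0_{\rm tail}\otimes\hat K_i^\dagger
\end{equation}
for an isometry $\hat K_i^\dagger$ from the memory into the new site and the memory, on whose range the ancilla is $0$. Choose a unitary $\hat G_i$ on the new site and the memory with $\bra{0^b}\hat G_i=\hat K_i$. Define $\hat A_i$ and $\hat D_i$ from it as before.

In any vector $U_i\iota\xi$, the component with nonzero tail has ancilla $1$ and is annihilated by $\hat K_i$. On the component with zero tail, the adjoint of \eqref{eq:hatK} applies. Hence
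$$
\hat K_iU_i\,\iota=\ket0_{\rm tail}\otimes K_i .
$$
Since $\hat G_i^\dagger\hat D_i=I-\hat K_i^\dagger\hat K_i$, this identity and \eqref{eq:hatK} give $U_i^\dagger\hat G_i^\dagger\hat D_iU_i\iota=\iota(I-K_i^\dagger K_i)$. With \eqref{eq:pair} we obtain
\begin{align}
\hat A_iU_i\,\iota&=\iota\,A_{2i}A_{2i-1},\label{eq:pass}\\
\big(\Gamma_iU_i^\dagger\hat G_i^\dagger\big)\,\hat D_iU_i\,\iota&=\iota\,\big(D_{2i-1}+D_{2i}A_{2i-1}\big).\label{eq:stop}
\end{align}
So the new site reproduces the running branch of the pair exactly, and a local unitary repairs the stopped branch.

\emph{Induction step.} Apply all $U_i$ in parallel. Then run the marked chain $\hat G_1,\dots,\hat G_{L/2}$ on the new sites, using the registers $\qM_1,\qM_3,\dots,\qM_{L+1}$ and the marks $\qt_2,\qt_4,\dots,\qt_L$. The $U_i$ act on disjoint pairs and not on the memory. By \eqref{eq:pass}, branch $i\le L/2$ of the shorter chain has therefore applied
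$$
\Big(\prod_{i'>i}U_{i'}\Big)\,\hat D_iU_i\ A_{2i-2}\cdots A_1
$$
to the input with its zero ancillas, and it has left the memory in $\qM_{2i-1}$. The last branch has applied $A_L\cdots A_1$ and left the memory in $\qM_{L+1}$.

Each pair $i$ now acts according to $(\qt_{2i-2},\qt_{2i})$, with the convention $\qt_0=1$. On $(1,1)$ it was passed, and it sets $\qt_{2i-1}$. On $(0,0)$ it was not reached, and it applies $U_i^\dagger$. On $(1,0)$ it applies $\Gamma_iU_i^\dagger\hat G_i^\dagger$ with $\qM_{2i-1}$ as the memory; if site $2i-1$ is then zero, it sets $\qt_{2i-1}$ and swaps $\qM_{2i-1}$ with $\qM_{2i}$. By \eqref{eq:stop}, branch $i$ becomes the sum of the branches $2i-1$ and $2i$ of the original marked chain, with all pair ancillas at zero. The last branch becomes branch $L+1$.

The rotation in $U_i$ is a product of at most $4^a$ Householder reflections on $4a+2$ qubits. Each $G_\ell$ and $\hat G_i$ acts on $3a+1$ qubits. By (C1) and (C2), the work at one pair, controls included, takes $O(64^a)$ gates. Neighbouring pairs share only a mark, which they use as a control, so all pairs are treated in two rounds. Halving the length thus costs $O(64^aL)$ gates, $O(aL)$ ancillas and depth $O(64^a)$. This completes the induction.

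\emph{Removing the marks.} For $n=0,\dots,\log_2L-1$ in turn, and in parallel for all multiples $\ell$ of $2^{n+1}$ with $0\le\ell<L$, swap $\qM_{\ell+1}$ with $\qM_{\ell+2^n+1}$ under the control of $\qt_{\ell+2^n}$. In a branch $\tau\le L$, round $n$ leaves the memory in the first register of the aligned group of $2^{n+1}$ registers containing $\qM_\tau$. The swaps in other groups exchange zero states. A final swap of $\qM_1$ with $\qM_{L+1}$, controlled on $\qt_L$, returns the memory to $\qM_1$ in every branch.

In branch $\tau$ the sites before $\tau$ are zero, and site $\tau$ is nonzero if $\tau\le L$. Hence $\qt_\ell=1$ exactly when the sites $1,\dots,\ell$ are all zero, and prefix conjunctions erase the marks by (C3). This stage takes $O(aL)$ gates and depth $O(a\log2L)$. Since $2^a<64p$, the lemma follows.
\end{proof}

\subsection{Lower Bounds}

Call a circuit \emph{level-by-level} if it is a concatenation of $L$ circuits, each of which implements one analysis step of the pyramid algorithm in either ordering.

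\begin{proposition}[Cost of the finest level]\label{prop:lower}
Let $p\ge2$, $\gamma=|h_0h_{2p-1}|>0$ and $N\ge4p$, and put $m=J-\lceil\log_2p\rceil$. Consider a circuit with any number of ancillas and a designated output qubit. Suppose that, for every unit input $y$, the probability of output $1$ differs from $p_{J-1}(y)$ by less than $\gamma$. Then the circuit has at least $m-1$ gates and depth at least $\log_2m$. These bounds hold in particular for every circuit for $\mathbf W$ or $\Wi$. A level-by-level circuit has at least $\sum_{\ell=1}^L\max(m-\ell,0)$ gates.
\end{proposition}

\begin{proof}
Let $2p\le2^i\le N/2$, $t=2^i-2$ and $t'=t+2p-1$. The indices $t$ and $t'$ differ in bit $i$ and in bit $0$. Because $N\ge4p$, the only finest-level wavelet that is nonzero at both is the one starting at $t$. The finest-level shares of $y_\pm=(\ket t\pm\ket{t'})/\sqrt2$ therefore differ by $2|g_0g_{2p-1}|=2\gamma$, and the output probabilities must differ as well.

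The two states become identical when qubit $i$ is traced out, and also when qubit $0$ is traced out. Both qubits thus lie in the backward light cone of the output. As $i$ varies, this gives $m$ qubits. A light cone grows by at most one qubit per gate and by at most a factor of two per layer, which proves the first two bounds. For the transforms, the designated output is qubit $0$ of $\Wi$ or qubit $J-1$ of $\mathbf W$.

In step $\ell$ of a level-by-level circuit, set to zero the $\ell-1$ qubits that select the approximation block. What remains is a one-level transform on $J-\ell+1$ qubits. If $m-\ell\ge1$, then $2^{J-\ell+1}\ge4p$, and this step needs at least $m-\ell$ gates.
\end{proof}

For a fixed filter as in Proposition~\ref{prop:lower}, the optimal size and depth of $\Wi$ are thus $\Theta(J)$ and $\Theta(\log J)$, uniformly in $L$. The optimal level-by-level size is $\Theta(LJ)$.

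\begin{remark}[The price of Mallat order]
The depth bound for $\mathbf W$ is optimal, but we do not know whether the factor $\log2L$ in its size is needed. By Theorem~\ref{thm:main}(a), the minimal size of $\mathbf W$ for a fixed filter is within $O(J)$ of the minimal size of the permutation in part (c). The remaining question therefore concerns a variable bit shift and is the same for every filter.
\end{remark}

\section{Readouts and Resources}\label{sec:readout}

The readouts of \citet{Vidakovic2026} start from a preparation $\mathcal A$ that loads the path, mirrors it, adds an $L$-qubit shift register in uniform superposition, and applies $\mathbf W$. The level probabilities are then the nondecimated shares
$$
\bar p_j=2^{-L}\sum_{u=0}^{2^L-1}p_j(S^uy),
$$
where $y$ is the normalized mirrored path. They are read by measuring the level directly, by a Hadamard test of $I-2P_j$, or by measuring $P_j$ after a power of the Grover iterate $-\mathcal AS_0\mathcal A^\dagger(I-2P_j)$. Here $S_0$ is the reflection about the zero state.

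\begin{proposition}[Cost of a readout]\label{prop:readout}
Fix the filter and exclude the calls that load the record. Direct readout of the level and the level test can be carried out with $O(J)$ gates in depth $O(\log J)$. The circuit with $m\ge1$ Grover iterates can be carried out with $O(mJ)$ gates in depth $O(m\log J)$. The outcome distributions and the numbers of loading calls are unchanged.
\end{proposition}

\begin{proof}
With its output wires reversed, $\Wi$ equals $R\mathbf W$ for a permutation $R$ that commutes with every $P_j$. Replacing $\mathbf W$ by $R\mathbf W$ multiplies the prepared state by $R$ and conjugates the Grover iterate by $R$, so no level probability changes. The controlled NOT gates of the mirror, the addition of the shift register, and the conjunctions in the two reflections have size $O(J)$ and depth $O(\log J)$ by (C3). Theorem~\ref{thm:main}(b) covers the transform. Every stage restores its ancillas, so $S_0$ need not act on them.
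\end{proof}

The calibration, the limit theory and the query comparisons of that paper consequently apply without change. Table~\ref{tab:resources} collects the costs of the transform.

\begin{table}[t]
\centering\small
\begin{tabular}{l l ccc}
\toprule
construction & order & gates & depth & ancillas\\
\midrule
lattice, decomposed as in \citep{Vidakovic2026} & Mallat & $O(LJ^2)$ & $O(LJ^2)$ & $O(J)$\\
linear combination of unitaries \citep{BagherimehrabAspuruGuzik2024} & Mallat & $O(LJ)$ & $O(LJ)$ & $O(1)$\\
lattice with the arithmetic of (C3) & either & $O(LJ)$ & $O(L\log J)$ & $O(J)$\\
\midrule
Theorem~\ref{thm:main}(a) & in-place & $O(J)$ & $O(J)$ & $5$\\
Theorem~\ref{thm:main}(b) & in-place & $O(J)$ & $O(\log J)$ & $O(J)$\\
Theorem~\ref{thm:main}(b) and (c) & Mallat & $O(J\log2L)$ & $O(\log J)$ & $O(J\log2L)$\\
\midrule
lower bound, Proposition~\ref{prop:lower} & either & $\Omega(J)$ & $\Omega(\log J)$ & any\\
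\bottomrule
\end{tabular}
\caption{Exact periodic transforms with $L$ levels on $J$ qubits, for a fixed filter with $p\ge2$ and nonzero end taps. Either order serves for the readout of level shares.}
\label{tab:resources}
\end{table}

For nondecimated shares there is a further simplification. Under a random shift every wavelet is interior with the same probability, so the second grid can be dropped. This is the averaging over random dyadic grids used by \citet{NazarovTreilVolberg2003} and \citet{Hytonen2012}, and here the shift register performs it.

\begin{proposition}[Nondecimated shares from one sweep]\label{prop:one}
Let $L\le J-c$. Enlarge the shift register to $L+c$ qubits and replace the transform by the single sweep $\T_0$. The probability of finding $\qe=0$ and a $0$-interior in-place index of the detail level $j$ is exactly $\theta\bar p_j$, where
$$
\theta=1-(2p-1)2^{-c}>\tfrac34 .
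$$
\end{proposition}

\begin{proof}
Let $\ell=J-j$. By Proposition~\ref{prop:sweep} and unitarity, the probability given the shift $u$ is $\rho(u)=\sum_k|\langle\psi_{\ell,k},S^uy\rangle|^2$, where the sum runs over $k\bmod2^c\le2^c-2p$. Replacing $u$ by $u+2^\ell$ replaces $\psi_{\ell,k}$ by $\psi_{\ell,k-1}$. Hence $\rho$ has period $2^{\ell+c}$, and
$$
\sum_{m=0}^{2^c-1}\rho(u+2^\ell m)=(2^c-2p+1)\,p_j(S^uy).
$$
Averaging over $0\le u<2^{L+c}$ gives the claim, because $p_j(S^uy)$ has period $2^\ell$.
\end{proof}

The factor $\theta$ depends neither on the level nor on the record. It cancels from the log contrasts to which the Hurst exponent is fitted, and fewer than a third more shots restore the expected counts.

\section{Discussion}\label{sec:discussion}

The quadratic cost of earlier quantum wavelet circuits comes from the order in which they work. Completing a level means treating the few wavelets that straddle the boundaries of very large dyadic cells, and that involves almost every qubit. Two grids allow these wavelets to be postponed and treated for all levels at once. What remains are passes with bounded memory and a stopping rule, and these have exact circuits of logarithmic depth.

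The results are asymptotic in $J$. We have not optimized the constants or simulated the circuits, and generic synthesis makes the constants large, especially in Lemma~\ref{lem:par}. No saving is claimed at $J=10$, the size studied by \citet{Vidakovic2026}. For filters with $p$ much larger than $\sqrt J$, the gate bound of \citet{BagherimehrabAspuruGuzik2024} remains smaller than ours. Exactness refers to a continuous gate set. For a fixed filter, approximating each gate \citep{Selinger2015} gives Clifford+$T$ circuits of size $O(J\log(J/\epsilon))$ at error $\epsilon$. Loading a general classical record is a separate cost and can exceed that of any of these transforms.

Open problems include the optimal dependence on the filter length, logarithmic depth with a constant number of ancillas, and the same size and depth for full wavelet packet transforms. In a packet transform every branch is decomposed further, so the stopping rule used in Lemma~\ref{lem:par} is absent.

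\end{document}
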